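# Sharp criteria for exponential stability of multi-dimensional stochastic systems driven by an $\alpha$-stable process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $dy=f(y)dt+g(y)dZ$ in $\mathbb R^n$, where $f$ and $g$ are globally Lipschitz and vanish at the origin, and $Z$ is a centered $\alpha$-stable process with $1<\alpha<2$. Suppose first that $Z$ is standard, scalar and symmetric, and that $y^\top f(y)\le L_f|y|^2$, $|g(y)|^2\le L_g|y|^2$ and $|y^\top g(y)|^2\ge\rho_1|y|^4$. We prove that the almost sure Lyapunov exponent is at most $L_f+\Gamma(\alpha)L_g^{\alpha/2}\cos(\alpha\arcsin\sqrt{\rho_1/L_g})$, and we find the corresponding bound for each moment of order $p\in(0,\alpha)$. All these bounds are attained when $n\ge2$, so they replace a recent sufficient condition of Zhang, Liu and Shen by the exact threshold. We then allow noise of any dimension and spectral measure, and require only that it have a radial component at each nonzero state. In this setting, exponential stability of some moment is equivalent to almost sure exponential stability uniformly in the initial value. Both hold if and only if all solutions of the scaling limits of the system, at zero and at infinity, tend to zero almost surely.

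**Keywords:** Multi-dimensional stochastic systems; $\alpha$-stable process; $p$th moment exponential stability; Almost sure exponential stability; Stabilization by noise

## 1 Introduction

Random perturbations can change the long-time behavior of a dynamical system, and multiplicative noise can even stabilize an unstable equilibrium. For stochastic differential equations (SDEs) driven by Brownian motion, this effect is well understood (see, e.g., Appleby et al. [4], Khasminskii [15], Mao [16]). For instance, Mao [16] bounded the almost sure Lyapunov exponent of a nonlinear system in terms of three quantities: the size of the drift, the size of the noise, and the size of the radial part of the noise.

Brownian models do not describe perturbations with jumps, and this has led to a stability theory for Lévy noise (see, e.g., Applebaum and Siakalli [2, 3], Chao et al. [7]). For example, Chao et al. [7] gave Lyapunov criteria for regime-switching jump diffusions, and necessary and sufficient conditions in the scalar linear case. They assume square integrable jumps, which excludes $\alpha$-stable noise. For $\alpha$-stable noise, Zhang [18] studied the stabilization of a scalar linear equation from discrete observations.

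The work closest to ours is that of Zhang, Liu and Shen [19]. They considered multi-dimensional stochastic systems (MSSs) $dy=f(y)dt+g(y)dZ$ with globally Lipschitz coefficients, driven by a scalar symmetric $\alpha$-stable (S$\alpha$S) process with $1<\alpha<2$. Let $L_f$ be the Lipschitz constant of $f$, and suppose that $|g(y)|^2\le L_g|y|^2$ and $|y^\top g(y)|^2\ge\rho_1|y|^4$. (This is the meaning of $L_g$ in their proofs and their example.) Their Theorems 4.1 and 5.1 give $p$th moment exponential stability for small $p\in(0,\alpha-1)$, and almost sure exponential stability, when
$$L_f+\Gamma(\alpha)\cos\frac{\pi\alpha}{2}\,\rho_1^{\alpha/2}+K_2\sqrt{L_g-\rho_1}+K_3(L_g-\rho_1)<0.\tag{1.1}$$
Here $K_2$ and $K_3$ are explicit positive constants that come from estimating a jump integral. This leaves two questions. What is the true threshold in terms of $L_f,L_g,\rho_1$? And what decides the stability of an individual system, which three constants cannot fully describe?

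We answer the first question by evaluating the jump integral exactly. For $n\ge2$, all systems with given constants are almost surely exponentially stable if and only if
$$L_f+\Gamma(\alpha)L_g^{\alpha/2}\cos\Big(\alpha\arcsin\sqrt{\rho_1/L_g}\Big)<0.\tag{1.2}$$
The left side is the largest possible Lyapunov exponent (Theorem 5.1), and $L_f$ need only be a one-sided bound on the drift. We also obtain the optimal moment bound for every $p\in(0,\alpha)$ (Theorem 4.1).

For the second question we keep the Lipschitz hypothesis and allow any centered stable noise of index $1<\alpha<2$, possibly skewed or vector valued. In place of the bound involving $\rho_1$, we require only that the radial part of the noise never vanish away from the origin. We show that moment exponential stability and uniform almost sure exponential stability are then decided by the limits of $(f(r\,\cdot)/r,\ g(r\,\cdot)/r)$ as $r\to0$ and $r\to\infty$ (Theorems 4.2 and 5.2). The conditions are necessary and sufficient, and they apply to every system that satisfies the standing assumptions of [19]. For scalar S$\alpha$S noise, we also show that strong linear noise $\sigma Ay\,dZ$ stabilizes every Lipschitz drift vanishing at zero exactly when each eigenvalue $w$ of $A$ satisfies $|\Re w|>|w|\sin\frac{\pi}{2\alpha}$ (Corollary 5.2).

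Several of our tools have earlier sources. The use of $\log|y|$ and of the angular motion is due to Khasminskii [15]. Baxendale [5], Benaïm [6], and Földes and Stacy [11] related long-time behavior to averaged exponents at an invariant set. In particular, [11] derives global convergence from such exponents, accessibility, and a Lyapunov function that controls infinity. Our criterion assumes no Lyapunov function and no differentiability, and it includes a converse. Andrieu et al. [1] used simultaneous homogeneous approximations at zero and infinity for deterministic systems. Other ideas are credited where they appear.

Section 2 fixes the model and the notions of stability. Section 3 shows that nonzero solutions never reach the origin, although radial noise lets them approach it. Sections 4 and 5 treat moment stability and almost sure stability, respectively. Section 6 contains two examples.

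## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbb S^{n-1}$ for the unit sphere. All processes are defined on a filtered probability space satisfying the usual conditions. Fix $\alpha\in(1,2)$ and a finite nonzero measure $\Sigma$ on $\mathbb S^{m-1}$, and put
$$\nu(D)=\int_{\mathbb S^{m-1}}\int_0^\infty \mathbf 1_D(s\xi)\,\frac{ds}{s^{1+\alpha}}\,\Sigma(d\xi).$$
Let $N$ be a Poisson random measure with intensity $dt\,\nu(dz)$, let $\widetilde N$ be its compensated version, and let $Z_t=\int_0^t\int z\,\widetilde N(ds,dz)$. Then $Z$ is a centered $\alpha$-stable process in $\mathbb R^m$, and $(c^{-1}Z_{c^\alpha t})_{t\ge0}$ has the law of $Z$ for each $c>0$. By the *S$\alpha$S case* we mean
$$m=1,\qquad \Sigma=C_\alpha(\delta_1+\delta_{-1}),\qquad C_\alpha=\pi^{-1}\Gamma(1+\alpha)\sin\frac{\pi\alpha}2 .$$
In this case $\mathbb Ee^{iuZ_t}=e^{-t|u|^\alpha}$, as in [19].

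We study the MSS
$$dy(t)=f(y(t))\,dt+g(y(t-))\,dZ_t,\qquad y(0)=y_0\in\mathbb R^n,\tag{2.1}$$
where $f:\mathbb R^n\to\mathbb R^n$ and $g:\mathbb R^n\to\mathbb R^{n\times m}$.

**Assumption 2.1.** The maps $f$ and $g$ are $L$-Lipschitz for some $L<\infty$, and $f(0)=0$, $g(0)=0$.

For globally Lipschitz coefficients, (2.1) has a unique global càdlàg solution $y(t;y_0)$, which is a Markov process [17, Chapter V].

**Assumption 2.2.** For each $y\ne0$, $\int|y^\top g(y)\xi|\,\Sigma(d\xi)>0$. When $m=1$, this means $y^\top g(y)\ne0$.

**Assumption 2.3.** We are in the S$\alpha$S case, and there are $L_f\in\mathbb R$ and $0<\rho_1\le L_g$ such that
$$y^\top f(y)\le L_f|y|^2,\qquad |g(y)|^2\le L_g|y|^2,\qquad |y^\top g(y)|^2\ge\rho_1|y|^4,\qquad y\in\mathbb R^n.$$

The hypotheses of [19] imply all three assumptions.

**Definition 2.1.** MSS (2.1) is called

1. *$p$th moment exponentially stable* if there are $K,\gamma>0$ with $\mathbb E|y(t;y_0)|^p\le Ke^{-\gamma t}|y_0|^p$ for all $t$ and $y_0$;
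2. *almost surely exponentially stable* if $\limsup_{t\to\infty}t^{-1}\log|y(t;y_0)|<0$ a.s. for each $y_0\ne0$;
3. *uniformly almost surely exponentially stable* if, for some $\gamma>0$,
$$\omega(K):=\sup_{y_0\ne0}\mathbb P\Big(\sup_{t\ge0}e^{\gamma t}|y(t;y_0)|>K|y_0|\Big)\to0\qquad\text{as }K\to\infty.$$

The origin is *accessible* if, for all $y_0$ and $\varepsilon>0$, there is an integer $k\ge1$ with $\mathbb P(|y(k;y_0)|<\varepsilon)>0$.

Let $\mathcal S$ be the set of coefficient pairs that satisfy Assumption 2.1 with the given $L$, with the topology of locally uniform convergence. By the Arzelà–Ascoli theorem, $\mathcal S$ is compact and metrizable. Write $y^\theta(t;x)$ for the solution with coefficients $\theta$, and put $\bar\theta=(f,g)$. The scalings $(S_r\theta)(x)=\theta(rx)/r$, $r>0$, act continuously on $\mathcal S$. They satisfy $S_rS_s=S_{rs}$ and
$$y^\theta(t;rx)=r\,y^{S_r\theta}(t;x).\tag{2.2}$$

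**Definition 2.2.** For $*\in\{0,\infty\}$, let $\mathcal T_*$ be the set of limit points of $S_r\bar\theta$ as $r\to*$. The elements of $\mathcal T_0\cup\mathcal T_\infty$ are the *tangent systems* of (2.1). We put $\mathcal X_*=\mathcal T_*\times\mathbb S^{n-1}$.

Each $\mathcal T_*$ is nonempty, compact and invariant under the scalings. If $f$ and $g$ are differentiable at zero, then $\mathcal T_0$ contains only the linearization. By compactness, each continuous function $b$ on $\mathcal S\times\mathbb S^{n-1}$ satisfies
$$\min_{\mathcal X_*}b\le\liminf_{|x|\to*}b\Big(S_{|x|}\bar\theta,\frac x{|x|}\Big)\le\limsup_{|x|\to*}b\Big(S_{|x|}\bar\theta,\frac x{|x|}\Big)\le\max_{\mathcal X_*}b.\tag{2.3}$$

We shall use the following result on stationary sequences.

**Lemma 2.1** (Kesten [14]). *Let $\zeta_1,\zeta_2,\dots$ be a stationary sequence of real random variables. Almost surely on the event $\{\sum_{j\le k}\zeta_j\to-\infty\}$, one has $\limsup_k k^{-1}\sum_{j\le k}\zeta_j<0$.*

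## 3 Non-vanishing of solutions to MSS (2.1)

In this section we obtain an exact equation for $\log|y(t)|$ and draw its first consequences. Put $\phi_p(s)=(s^p-1)/p$ for $p>0$, and $\phi_0(s)=\log s$. For $x\in\mathbb R^d\setminus\{0\}$, $F\in\mathbb R^d$, $G\in\mathbb R^{d\times m}$ and $p\in[0,\alpha)$, set $u=x/|x|$, $W=G/|x|$, and
$$\lambda_p(x,F,G)=\frac{x^\top F}{|x|^2}+I_p(u,W),\qquad I_p(u,W)=\int\big(\phi_p(|u+Wz|)-u^\top Wz\big)\,\nu(dz).$$
We abbreviate $\lambda_p(y)=\lambda_p(y,f(y),g(y))$. We also define the continuous function
$$\kappa_0(\rho,\ell)=\Gamma(\alpha)\,\ell^{\alpha/2}\cos\big(\alpha\arcsin\sqrt{\rho/\ell}\big),\qquad 0\le\rho\le\ell,$$
with $\kappa_0(0,0)=0$.

**Lemma 3.1.** *For each $p\in[0,\alpha)$ there is $C=C(\alpha,\Sigma,p)$ such that*
$$\int\big|\phi_p(|u+Wz|)-u^\top Wz\big|\,\nu(dz)+\int\log^2|u+Wz|\,\nu(dz)\le C\|W\|^\alpha.\tag{3.1}$$
*If $\vartheta_\xi\in[0,\pi]$ denotes the angle between $u$ and $W\xi$, then*
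$$I_0(u,W)=\frac{\pi}{\alpha\sin\pi\alpha}\int|W\xi|^\alpha\cos(\alpha\vartheta_\xi)\,\Sigma(d\xi).\tag{3.2}$$
*In particular, $\lambda_0$ is continuous. In the S$\alpha$S case, $I_0(u,W)=\kappa_0(|u^\top W|^2,|W|^2)$.*

*Proof.* Rays with $W\xi=0$ contribute nothing. On any other ray, substitute $z=s\xi/|W\xi|$. This produces the factor $|W\xi|^\alpha$ and gives
$$u^\top Wz=s\cos\vartheta_\xi,\qquad |u+Wz|=|1+se^{i\vartheta_\xi}|\in\big[|1-s|,1+s\big].$$
Uniformly in the angle, both integrands in (3.1) are $O(s^2)$ on $(0,\frac12]$, are $O(1+\log^2|1-s|)$ on $[\frac12,2]$, and are $O(s+s^p)$ on $[2,\infty)$. This proves (3.1). It also shows that the integrals along a ray are continuous in the angle.

The function $\Psi(w)=\int_0^\infty(\log(1+ws)-ws)s^{-1-\alpha}ds$ is holomorphic on $\mathbb C\setminus(-\infty,0]$. It equals $w^\alpha\Psi(1)$ for $w>0$, and hence on the whole domain. Integration by parts gives
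$$\Psi(1)=-\frac1\alpha\int_0^\infty\frac{s^{1-\alpha}}{1+s}\,ds=\frac\pi{\alpha\sin\pi\alpha}.$$
Taking the real part at $w=e^{i\vartheta}$, and using continuity at $\vartheta=\pi$, we obtain (3.2).

In the S$\alpha$S case the two angles are $\frac\pi2\pm\varphi$, where $\varphi=\arcsin(|u^\top W|/|W|)$. The two cosines in (3.2) add up to $2\cos\frac{\pi\alpha}2\cos\alpha\varphi$, and the last assertion follows from the value of $C_\alpha$. $\square$

**Theorem 3.1.** *Let $Y_t=Y_0+\int_0^tF_s\,ds+\int_0^tG_s\,dZ_s$ take values in $\mathbb R^d$. Suppose that $Y_0\neq0$ is deterministic and that $F,G$ are predictable, with $|F_s|\le L|Y_{s-}|$ and $\|G_s\|\le L|Y_{s-}|$. Then, almost surely, neither $Y_t$ nor $Y_{t-}$ ever vanishes. For $p\in[0,\alpha)$, the process $\lambda_{p,s}=\lambda_p(Y_{s-},F_s,G_s)$ is bounded, and the following hold.*

*(a) There is a square integrable martingale $M$, with $M_0=0$, $\langle M\rangle_t\le Ct$ and $M_t/t\to0$ a.s., such that*
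$$\log|Y_t|=\log|Y_0|+\int_0^t\lambda_{0,s}\,ds+M_t.\tag{3.3}$$

*(b) For $p\in(0,\alpha)$, the process $|Y_t|^p\exp(-p\int_0^t\lambda_{p,s}\,ds)$ is a positive local martingale.*

*Consequently, for $p\in(0,\alpha)$ and a constant $C=C(\alpha,\Sigma,L,p)$, the process $e^{-Ct}|Y_t|^p$ is a supermartingale, and*
$$e^{-Ct}|Y_0|^p\le\mathbb E|Y_t|^p\le e^{Ct}|Y_0|^p,\qquad \mathbb E\log^2\frac{|Y_t|}{|Y_0|}\le C(t+t^2).\tag{3.4}$$
*Under Assumption 2.1, these conclusions apply to $y(t;y_0)$ for every $y_0\ne0$.*

*Proof.* If $x\ne0$, each ray contains at most one $z$ with $x+Gz=0$. These $z$ therefore form a $\nu$-null set. By the compensation formula, $Y$ almost surely never jumps from a nonzero point to zero.

Put $u_s=Y_{s-}/|Y_{s-}|$ and $W_s=G_s/|Y_{s-}|$. When $Y_{s-}=0$, take instead $W_s=0$ and any fixed unit vector for $u_s$. By (3.1),
$$M_t=\int_0^t\int\log|u_s+W_sz|\,\widetilde N(ds,dz)$$
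is a square integrable martingale with $\langle M\rangle_t\le Ct$. The strong law for martingales gives $M_t/t\to0$. The bound on $\lambda_{p,s}$ also follows from (3.1).

For $k>1/|Y_0|$, let $\tau_k=\inf\{t:|Y_t|<1/k\}$. The process stopped at $\tau_k$ and its left limits lie in $\mathbb R^d\setminus\{0\}$. Hence Itô's formula gives, up to time $\tau_k$ and for $p\in[0,\alpha)$,
$$d\phi_p(|Y_t|)=|Y_{t-}|^p\Big[\frac{u_t^\top F_t}{|Y_{t-}|}dt+u_t^\top W_t\,dZ_t+\int\big(\phi_p(|u_t+W_tz|)-u_t^\top W_tz\big)N(dt,dz)\Big].\tag{3.5}$$
By (3.1), the last term can be compensated. For $p=0$ this yields (3.3) up to $\tau_k$. On $\{\tau_k\le t\}$ we then have
$$-\log k\ge\log|Y_0|-Ct-\sup_{s\le t}|M_s|.$$
Thus $\tau_k\to\infty$ a.s., which proves non-vanishing and (a).

For $p>0$, compensating in (3.5) and applying the product rule gives (b). The supermartingale property and the upper moment bound follow from (b). The other two bounds in (3.4) follow from (3.3) and Jensen's inequality. $\square$

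The next lemma allows us to pass to scaling limits.

**Lemma 3.2.** *Let $\theta_j$ be pairs of $L$-Lipschitz coefficients, not necessarily vanishing at zero. Suppose that $\theta_j\to\theta$ locally uniformly and $x_j\to x$. Then $y^{\theta_j}(t;x_j)\to y^\theta(t;x)$ in probability for each $t$. Moreover, for $p\in(0,\alpha)$ and $k\ge1$, the functions*
$$a_k(\theta,u)=\mathbb E|y^\theta(k;u)|^p,\qquad b_k(\theta,u)=\mathbb E\log|y^\theta(k;u)|$$
*are continuous on $\mathcal S\times\mathbb S^{n-1}$.*

*Proof.* Denote the solutions by $y_j$ and $y$. Fix $R>|x|$, and let $\tau=\inf\{t:|y(t)|>R\}$. Choose positive numbers $\varepsilon_j\to0$ that bound both components of $\theta_j-\theta$ on the closed ball of radius $R$. The process
$$Y_t=\big(y_j(t\wedge\tau)-y(t\wedge\tau),\ \varepsilon_j\big)\in\mathbb R^{n+1}$$
satisfies the hypotheses of Theorem 3.1 with constant $L+1$. By (3.4) with $p=1$,
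$$\mathbb E|Y_t|\le e^{Ct}(|x_j-x|+\varepsilon_j)\to0.$$
Since $\mathbb P(\tau\le t)\to0$ as $R\to\infty$, convergence in probability follows. For the last assertion, (3.4) with an exponent in $(p,\alpha)$ supplies uniform integrability of both the $p$th powers and the logarithms. $\square$

**Lemma 3.3.** *Under Assumptions 2.1 and 2.2, the origin is accessible.*

*Proof.* Let $D$ be the closure of the union of the supports of the laws of $y(t;y_0)$, $t\ge0$. Choose $x\in D$ of smallest norm, and suppose that $x\ne0$.

For $0<\eta\le1$, the process $X^\eta_s=\eta^{-1}(y(\eta^\alpha s;x)-x)$ solves an equation driven by a copy of $Z$, with coefficients $\eta^{\alpha-1}f(x+\eta\,\cdot)$ and $g(x+\eta\,\cdot)$. As $\eta\to0$, these converge to the constants $0$ and $g(x)$, because $\alpha>1$. By Lemma 3.2,
$$\eta^{-1}\big(|y(\eta^\alpha;x)|^2-|x|^2\big)=2x^\top X_1^\eta+\eta|X_1^\eta|^2\longrightarrow2x^\top g(x)Z_1$$
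in law. The limit has mean zero and is nondegenerate by Assumption 2.2. Hence $\mathbb P(|y(t;x)|<|x|)>0$ for some $t$.

By Lemma 3.2, $\mathbb P(|y(t;x')|<|x|)>0$ for all $x'$ in a neighborhood of $x$. For some $s$, the variable $y(s;y_0)$ lies in this neighborhood with positive probability. The Markov property gives $\mathbb P(|y(s+t;y_0)|<|x|)>0$, which contradicts the choice of $x$.

Thus $0\in D$. With $C$ as in (3.4) for $p=1$, there is $t$ such that $\mathbb P(|y(t;y_0)|<\varepsilon e^{-C}/2)>0$. Given this event, $|y(\lfloor t\rfloor+1;y_0)|<\varepsilon$ has conditional probability at least $1/2$, by Markov's inequality. $\square$

## 4 $p$th moment exponential stability of solutions to MSS (2.1)

We first find the optimal bound under Assumption 2.3, and then characterize the stability of an individual system. For $p\in(0,\alpha)$, $\ell>0$ and $0\le\rho\le\ell$, define
$$\kappa_p(\rho,\ell)=\frac{\Gamma(\alpha)\,\Gamma(\frac{\alpha-p}2)}{\Gamma(\frac\alpha2)\,\Gamma(1-\frac p2)}\ \ell^{\alpha/2}\ {}_2F_1\Big(-\frac\alpha2,\frac{\alpha-p}2;\frac12;\frac\rho\ell\Big),\tag{4.1}$$
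where ${}_2F_1$ is the Gauss hypergeometric series. The evaluation below amounts to computing the fractional Laplacian of $(1+x^2)^{p/2}$. Formulas of this kind are known (see Dyda et al. [8]); we include a direct proof.

**Lemma 4.1.** *In the S$\alpha$S case, $I_p(u,W)=\kappa_p(|u^\top W|^2,|W|^2)$ for $p\in[0,\alpha)$ and $W\ne0$. The function $\kappa_p(\rho,\ell)$ is nonincreasing in $\rho$ and nondecreasing in $\ell$, and $\kappa_p\downarrow\kappa_0$ as $p\downarrow0$.*

*Proof.* Put $\rho=|u^\top W|^2$, $\ell=|W|^2$ and $\psi(s)=\phi_p(\sqrt s)$. Pairing $z$ with $-z$ gives
$$I_p=C_\alpha\int_0^\infty\big[\psi(1+\ell z^2+2\sqrt\rho\,z)+\psi(1+\ell z^2-2\sqrt\rho\,z)\big]\frac{dz}{z^{1+\alpha}}.\tag{4.2}$$
Since $\psi$ is increasing and concave, this integral is nondecreasing in $\ell$ and nonincreasing in $\rho$. Since $\phi_p\downarrow\phi_0$, it decreases to $I_0$ as $p\downarrow0$. In view of Lemma 3.1, it remains to evaluate (4.2) for $p>0$.

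By scaling, we may take $\ell=1$. For $z\ne1$, the bracket in (4.2), multiplied by $p$, equals
$$2\big((1+z^2)^{p/2}-1\big)+2\sum_{k\ge1}\binom{p/2}{2k}(4\rho)^kz^{2k}(1+z^2)^{p/2-2k}.$$
All terms of the series are nonpositive, so we may integrate term by term. With $\mathrm B$ denoting the beta function,
$$2\int_0^\infty\big((1+z^2)^{p/2}-1\big)\frac{dz}{z^{1+\alpha}}=\frac p\alpha\,\mathrm B\Big(1-\frac\alpha2,\frac{\alpha-p}2\Big),$$
$$2\int_0^\infty z^{2k-1-\alpha}(1+z^2)^{p/2-2k}dz=\mathrm B\Big(k-\frac\alpha2,k+\frac{\alpha-p}2\Big).$$
Now use $\binom{p/2}{2k}=\frac{\Gamma(2k-p/2)}{\Gamma(-p/2)(2k)!}$ and $(2k)!=4^kk!\,(\frac12)_k$, where $(\cdot)_k$ is the rising factorial. We obtain
$$I_p=\frac{C_\alpha}{p\,\Gamma(-p/2)}\sum_{k\ge0}\frac{\Gamma(k-\frac\alpha2)\,\Gamma(k+\frac{\alpha-p}2)}{k!\,(\frac12)_k}\,\rho^k .$$
This is (4.1), because $p\,\Gamma(-\frac p2)=-2\Gamma(1-\frac p2)$ and $C_\alpha\Gamma(-\frac\alpha2)=-2\Gamma(\alpha)/\Gamma(\frac\alpha2)$. $\square$

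For $n\ge2$, let $e_1,\dots,e_n$ be the standard basis and put $J=e_2e_1^\top-e_1e_2^\top$. The following system will turn out to be extremal:
$$f(y)=L_fy,\qquad g(y)=\sqrt{\rho_1}\,y+\sqrt{L_g-\rho_1}\,Jy,\qquad y_0=e_1.\tag{4.3}$$
It satisfies Assumption 2.3, and its Lipschitz constants are $|L_f|$ and $\sqrt{L_g}$.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.3 hold. For all $p\in(0,\alpha)$, $y_0\in\mathbb R^n$ and $t\ge0$,*
$$\mathbb E|y(t;y_0)|^p\le|y_0|^p\exp\big\{p\big(L_f+\kappa_p(\rho_1,L_g)\big)t\big\}.\tag{4.4}$$
*Under (1.2), the rate in (4.4) is negative for all sufficiently small $p$.*

*If $n\ge2$, system (4.3) gives equality in (4.4) for all $p$ and $t$. Hence, for $n\ge2$, all systems with the given constants are $p$th moment exponentially stable if and only if $L_f+\kappa_p(\rho_1,L_g)<0$.*

*Proof.* The case $y_0=0$ is trivial. By Assumption 2.3 and Lemma 4.1,
$$\lambda_p(y)\le c_p:=L_f+\kappa_p(\rho_1,L_g),\qquad y\ne0,\quad p\in[0,\alpha).\tag{4.5}$$
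By Theorem 3.1(b), $e^{-pc_pt}|y(t)|^p$ is a supermartingale, which gives (4.4). Condition (1.2) says that $c_0<0$, and $c_p\to c_0$ as $p\to0$.

The solution of (4.3) stays in the plane spanned by $e_1$ and $e_2$, where (4.5) is an equality. Thus $e^{-pc_pt}|y(t)|^p$ is a local martingale. For $p<p'<\alpha$, Theorem 3.1 bounds $\mathbb E|y(t\wedge\tau)|^{p'}$ uniformly over stopping times $\tau$. The local martingale is therefore a martingale, and equality holds in (4.4). $\square$

**Remark 4.1.** Condition (1.1) implies (1.2). Indeed, $\kappa_0(\rho_1,L_g)=\Gamma(\alpha)\Re(b+i\sqrt{\rho_1})^\alpha$ with $b=\sqrt{L_g-\rho_1}$. The mean value theorem in $b$ gives
$$\kappa_0(\rho_1,L_g)\le\Gamma(\alpha)\cos\frac{\pi\alpha}2\,\rho_1^{\alpha/2}+\Gamma(1+\alpha)L_g^{(\alpha-1)/2}\sqrt{L_g-\rho_1}.$$
The first term in the definition of $K_2$ in [19], together with $\sin\frac{\pi\alpha}2\ge2-\alpha$, shows that
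$$K_2\ge\frac{16}9\cdot\frac{25\,C_\alpha}{12(2-\alpha)}L_g^{(\alpha-1)/2}\ge\frac{100}{27\pi}\,\Gamma(1+\alpha)L_g^{(\alpha-1)/2},$$
and $100>27\pi$.

We now drop Assumption 2.3. In the proof below, adding a small multiple of an unbounded function to a bounded one follows Hairer and Mattingly [13], and the use of a concave function of the distance is in the spirit of Eberle [9]. The passage from pointwise to uniform contraction is a version, for Markov kernels, of Fenichel's uniformity lemma [10].

**Theorem 4.2.** *Let Assumption 2.1 hold, and fix $p\in(0,\alpha)$. MSS (2.1) is $p$th moment exponentially stable if and only if the origin is accessible and*
$$\inf_{k\ge1}\mathbb E|y^\theta(k;u)|^p<1\qquad\text{for every }(\theta,u)\in\mathcal X_0\cup\mathcal X_\infty .\tag{4.6}$$
*In particular, under Assumptions 2.1 and 2.2, it is $p$th moment exponentially stable if and only if each of its tangent systems is.*

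*Proof.* Suppose that (2.1) is stable. Accessibility follows from Markov's inequality. By (2.2), the stability estimate holds with the same constants for all $S_r\bar\theta$. By Lemma 3.2 and Fatou's lemma, it holds for all tangent systems. This gives (4.6).

Conversely, assume accessibility and (4.6). Let $P$ be the transition kernel of (2.1) at time one.

**Step 1: small and large states.** The sets $\{\min_{1\le k\le j}a_k<1\}$ are open, increase with $j$, and cover the compact set $\mathcal X_0\cup\mathcal X_\infty$. So one of them, with index $j_1$, covers it. By (2.2) and (2.3), there are $q\in(0,1)$ and $0<r<R$ such that
$$\min_{1\le k\le j_1}\mathbb E|y(k;x)|^p\le q|x|^p\qquad\text{if }|x|\le r\text{ or }|x|\ge R.\tag{4.7}$$

**Step 2: intermediate states.** Let $H(x)=\min(|x|,r)^p$. Each $P^kH$ is continuous by Lemma 3.2. By accessibility, each $x$ satisfies $P^kH(x)<r^p$ for some $k\ge1$. Compactness gives $j_2\ge j_1$ and $\delta\in(0,\frac12)$ such that
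$$\min_{1\le k\le j_2}P^kH(x)\le(1-2\delta)r^p\qquad\text{if }r\le|x|\le R.\tag{4.8}$$

**Step 3: one function for all states.** With $C$ as in (3.4), choose $\eta>0$ so that $\eta e^{Cj_2}R^p\le\delta r^p$. Put $U(x)=H(x)+\eta|x|^p$. For each $x$, take an index $k$ supplied by (4.7) or (4.8). Then
$$P^kU(x)\le\begin{cases}(1+\eta)q|x|^p=q\,U(x),&|x|\le r,\\[2pt] (1-\delta)r^p\le(1-\delta)\,U(x),&r<|x|<R,\\[2pt] r^p+\eta q|x|^p\le\dfrac{r^p+\eta qR^p}{r^p+\eta R^p}\,U(x),&|x|\ge R.\end{cases}$$
All three factors are less than one. Hence there is $\varrho\in(0,1)$ such that
$$\min_{1\le k\le j_2}\varrho^{-k}P^kU\le U\qquad\text{on }\mathbb R^n.\tag{4.9}$$

**Step 4: contraction in one time step.** Define $V=\min_{0\le k<j_2}\varrho^{-k}P^kU$. By positivity of $P$ and (4.9),
$$PV\le\min_{0\le k<j_2}\varrho^{-k}P^{k+1}U=\varrho\min_{1\le k\le j_2}\varrho^{-k}P^kU\le\varrho V.$$
By (3.4), $\eta e^{-Cj_2}|x|^p\le V(x)\le(1+\eta)|x|^p$. Therefore $\mathbb E|y(k;y_0)|^p\le K\varrho^k|y_0|^p$ for a constant $K$ and all integers $k\ge0$. The Markov property and (3.4) extend this estimate to real times.

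The last assertion of the theorem follows from Lemma 3.3 and the first paragraph of the proof. $\square$

## 5 Almost sure exponential stability of solutions to MSS (2.1)

We again treat the explicit threshold first. The following lemma is a uniform form of the maximal inequality argument used in [19, Theorem 5.1].

**Lemma 5.1.** *Under Assumption 2.1, $p$th moment exponential stability for some $p\in(0,\alpha)$ implies uniform almost sure exponential stability.*

*Proof.* Since $e^{-Ct}|y(t)|^p$ is a nonnegative supermartingale,
$$\mathbb P\Big(\sup_{k\le t\le k+1}|y(t)|>a\Big)\le e^Ca^{-p}\,\mathbb E|y(k)|^p\le e^Ca^{-p}Ke^{-\gamma k}|y_0|^p.$$
Take $0<\gamma'<\gamma/p$ and $a=K'|y_0|e^{-\gamma'(k+1)}$, and sum over $k\ge0$. This bounds $\mathbb P(\sup_te^{\gamma't}|y(t)|>K'|y_0|)$ by a constant times $K'^{-p}$, uniformly in $y_0$. $\square$

**Theorem 5.1.** *Let Assumptions 2.1 and 2.3 hold. For every $y_0\ne0$,*
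$$\limsup_{t\to\infty}\frac1t\log|y(t;y_0)|\le L_f+\Gamma(\alpha)L_g^{\alpha/2}\cos\Big(\alpha\arcsin\sqrt{\rho_1/L_g}\Big)\qquad\text{a.s.}\tag{5.1}$$
*If (1.2) holds, the system is uniformly almost surely exponentially stable.*

*If $n\ge2$, then for system (4.3) the limit exists and equality holds in (5.1). If in addition (1.2) fails, the solution of (4.3) almost surely does not tend to zero.*

*Proof.* Inequality (5.1) follows from (3.3) and (4.5) with $p=0$. The same argument gives the limit for (4.3), since (4.5) is an equality along its solution. Uniform stability follows from Theorem 4.1 and Lemma 5.1.

For the last assertion, identify the invariant plane of (4.3) with $\mathbb C$. The equation is then a scalar complex linear equation, so the variables $\log(|y(k)|/|y(k-1)|)$ are independent and identically distributed. Their averages converge to $c_0\ge0$. By Lemma 2.1, their sums almost surely do not tend to $-\infty$. $\square$

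**Remark 5.1.** At $\alpha=2$, the right side of (5.1) equals $L_f+L_g-2\rho_1$. This is Mao's bound [16] for Brownian motion with variance $2t$.

To treat an individual system, we attach exponents to its tangent systems. Let Assumption 2.1 hold, and fix $*\in\{0,\infty\}$. For $(\theta,u)\in\mathcal X_*$ and $y=y^\theta(\cdot\,;u)$, identity (2.2) shows that
$$X_k=\big(S_{|y(k)|}\theta,\ y(k)/|y(k)|\big),\qquad k\ge0,$$
is a Markov chain on $\mathcal X_*$. Its kernel $Q$ is Feller by Lemma 3.2, and $b_{j+k}=b_j+Q^jb_k$. Hence $\max_{\mathcal X_*}b_k$ is subadditive in $k$ and $\min_{\mathcal X_*}b_k$ is superadditive. Since $|b_k|\le Ck$, the limits
$$\Lambda_*^+=\lim_{k\to\infty}\frac1k\max_{\mathcal X_*}b_k,\qquad\Lambda_*^-=\lim_{k\to\infty}\frac1k\min_{\mathcal X_*}b_k$$
exist and are finite.

**Lemma 5.2.** *Let Assumption 2.1 hold.*

*(a) For each sign there is a probability measure $\mu^\pm$ on $\mathcal X_*$ with the following property. If $(\theta,u)$ has law $\mu^\pm$ and is independent of $Z$, then $\log|y^\theta(k;u)|$ has stationary increments, and $k^{-1}\log|y^\theta(k;u)|$ converges a.s. to a random variable with mean $\Lambda_*^\pm$.*

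*(b) $\displaystyle\liminf_{|y|\to*}\lambda_0(y)\le\Lambda_*^-\le\Lambda_*^+\le\limsup_{|y|\to*}\lambda_0(y)$.*

*Proof.* (a) Let $x_k$ maximize $b_k$ on $\mathcal X_*$. Let $\mu^+$ be a weak limit point of $\mu_k=k^{-1}\sum_{j<k}Q^j(x_k,\cdot)$. Since $Q$ is Feller, $\mu^+$ is invariant. Since $\int b_1\,d\mu_k=b_k(x_k)/k$, we have $\int b_1\,d\mu^+=\Lambda_*^+$.

By (2.2), the conditional law of $\big(X_{k+1},\log(|y(k+1)|/|y(k)|)\big)$, given the past, depends only on $X_k$. The increments are therefore stationary under $\mu^+$, with mean $\Lambda_*^+$. Birkhoff's theorem gives the convergence. For $\mu^-$, use minimizers.

(b) The function $\lambda_0(x,F,G)$ is continuous, and it is unchanged when all three arguments are multiplied by the same positive number. If $S_{r_j}\bar\theta\to(\tilde f,\tilde g)$, it follows that
$$\lambda_0(x,\tilde f(x),\tilde g(x))=\lim_j\lambda_0(r_jx),\qquad x\neq0.$$
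Now take expectations in (3.3) for the tangent system. $\square$

**Theorem 5.2.** *Under Assumptions 2.1 and 2.2, the following are equivalent.*

*(i) MSS (2.1) is $p$th moment exponentially stable for some $p\in(0,\alpha)$.*

*(ii) MSS (2.1) is uniformly almost surely exponentially stable.*

*(iii) For every tangent system $\theta$ and every $x\in\mathbb R^n$, $y^\theta(t;x)\to0$ a.s.*

*(iv) $\Lambda_0^+<0$ and $\Lambda_\infty^+<0$.*

*In particular, all four hold if $\limsup_{|y|\to0}\lambda_0(y)<0$ and $\limsup_{|y|\to\infty}\lambda_0(y)<0$.*

*Proof.* The implication (i)$\Rightarrow$(ii) is Lemma 5.1.

(ii)$\Rightarrow$(iii). By (2.2), the function $\omega$ in Definition 2.1 is the same for all systems $S_r\bar\theta$. Let $\theta$ be a tangent system and let $x\ne0$. For each finite set $T$ of times, Lemma 3.2 gives
$$\mathbb P\Big(\max_{t\in T}e^{\gamma t}|y^\theta(t;x)|>K|x|\Big)\le\omega(K).$$
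By right continuity, the same bound holds for the supremum over all $t\geq0$. Letting $K\to\infty$ shows that this supremum is finite a.s.

(iii)$\Rightarrow$(iv). Start from the measure $\mu^+$ of Lemma 5.2. By (iii), $\log|y^\theta(k;u)|\to-\infty$ a.s. By Lemma 2.1, the limit of $k^{-1}\log|y^\theta(k;u)|$ is then negative a.s. Its mean is $\Lambda_*^+$, so $\Lambda_*^+<0$.

(iv)$\Rightarrow$(i). Choose $k$ and $\delta>0$ such that $b_k\le-\delta$ on $\mathcal X_0\cup\mathcal X_\infty$. For $0<p\le\frac12$, Taylor's formula gives
$$e^{p\zeta}\le1+p\zeta+p^2(\zeta^2+4e^\zeta),\qquad\zeta\in\mathbb R.$$
Take $\zeta=\log|y^\theta(k;u)|$ and use (3.4). On $\mathcal X_0\cup\mathcal X_\infty$ we obtain
$$\mathbb E|y^\theta(k;u)|^p\le1-p\delta+C_kp^2,$$
where $C_k$ does not depend on $p$. Thus (4.6) holds for small $p$, and Theorem 4.2 and Lemma 3.3 give (i).

The final assertion follows from Lemma 5.2(b). $\square$

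In the S$\alpha$S case, it therefore suffices that $y^\top g(y)\neq0$ for $y\ne0$ and that the bounds of Assumption 2.3, together with (1.2), hold near zero and near infinity. The constants may differ in the two regions.

The next result locates the decay rate. It also gives necessary conditions for almost sure exponential stability without uniformity.

**Theorem 5.3.** *Let Assumption 2.1 hold.*

*(a) For $y_0\ne0$, almost surely on the event $\{y(t)\to0\}$,*
$$\Lambda_0^-\le\liminf_{t\to\infty}\frac1t\log|y(t)|\le\limsup_{t\to\infty}\frac1t\log|y(t)|\le\Lambda_0^+ .$$

*(b) If $\Lambda_\infty^->0$, then $\mathbb P(|y(t;y_0)|\to\infty)\to1$ as $|y_0|\to\infty$.*

*Hence almost sure exponential stability requires $\Lambda_0^-<0$ and $\Lambda_\infty^-\le0$.*

*Proof.* Fix $k\ge1$ and put $d_k(x)=b_k(S_{|x|}\bar\theta,x/|x|)$. By (2.2) and the Markov property,
$$\log|y(jk)|=\log|y_0|+\sum_{i<j}d_k(y(ik))+D_j,\tag{5.2}$$
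where $D_j$ is a martingale with $D_0=0$. By (3.4), its increments have second moments at most $C_k$, uniformly in $y_0$. Thus $D_j/j\to0$ a.s. Moreover, (3.3) gives
$$\log|y(t)|-\log|y(k\lfloor t/k\rfloor)|=o(t)\qquad\text{a.s.}\tag{5.3}$$

On $\{y(t)\to0\}$, relations (2.3), (5.2) and (5.3) place all limit points of $t^{-1}\log|y(t)|$ between $k^{-1}\min_{\mathcal X_0}b_k$ and $k^{-1}\max_{\mathcal X_0}b_k$. Letting $k\to\infty$ proves (a).

For (b), use (2.3) to choose $k$, $\delta>0$ and $R$ such that $d_k(x)\ge2\delta$ for $|x|\ge R$. Let $a=\log(|y_0|/R)>0$. Doob's inequality on dyadic blocks gives
$$\mathbb P\big(|D_j|\ge a+j\delta\text{ for some }j\ge1\big)\le\sum_{i\ge0}\frac{C_k2^{i+1}}{(a+2^i\delta)^2},$$
which tends to zero as $a\to\infty$. Outside this event, induction in (5.2) yields $\log|y(jk)|\ge\log R+j\delta$ for all $j$. Together with (5.3), this proves (b). $\square$

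We finish with systems whose tangent systems are linear. In the S$\alpha$S case, for real $n\times n$ matrices $A$ and $B$, let
$$d\Phi(t)=B\Phi(t)\,dt+A\Phi(t-)\,dZ_t,\qquad\Phi(0)=I.$$
This system is its own unique tangent system, and we denote its exponents by $\Lambda^\pm$. For $w\in\mathbb C$, put $h(w)=\kappa_0((\Re w)^2,|w|^2)$. The proof of part (c) below adapts the invariant subspace argument for random matrix products (see Furstenberg and Kifer [12]).

**Lemma 5.3.** *In the S$\alpha$S case, the following hold.*

*(a) The top Lyapunov exponent $\chi(A,B)=\lim_kk^{-1}\mathbb E\log\|\Phi(k)\|$ exists and equals $\Lambda^+$.*

*(b) If $AB=BA$, then almost surely*
$$\lim_{t\to\infty}t^{-1}\log\|\Phi(t)\|=\chi(A,B)=\max\big(\Re w_B+h(w_A)\big).$$
*The maximum is over the pairs of eigenvalues $w_A$ of $A$ and $w_B$ of $B$ that have a common eigenvector in $\mathbb C^n$.*

*(c) If the only real subspaces invariant under both $A$ and $B$ are $\{0\}$ and $\mathbb R^n$, then $\Lambda^-=\chi(A,B)$.*

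*Proof.* (a) For any matrix $\Phi\neq0$ there is a unit vector $v$ with $\|\Phi\|\,|v^\top u|\le|\Phi u|\le\|\Phi\|$ for all unit $u$. Averaging logarithms over the sphere gives
$$\max_ub_k\le\mathbb E\log\|\Phi(k)\|\le\max_ub_k+C_n,$$
which proves (a). We also note that $\|\Phi\|$ is comparable to $\max_i|\Phi e_i|$. By (3.4), the variables $k^{-1}\log\|\Phi(k)\|$ are therefore bounded in $L^2$, and hence uniformly integrable.

(b) Decompose $\mathbb C^n$ into the joint generalized eigenspaces of $A$ and $B$. Each contains a common eigenvector and is preserved by $\Phi(t)$. On such a space, $A-w_AI$ and $B-w_BI$ are commuting nilpotent operators. Triangularizing them simultaneously and rescaling the basis gives a Hermitian norm in which both have norm at most $\varepsilon$.

Regard this space as a real Euclidean space. By Lemma 3.1, $\lambda_0(x,Bx,Ax)$ differs from $\Re w_B+h(w_A)$ by an amount that tends to zero with $\varepsilon$, uniformly in $x$. Growth rates do not depend on the norm, so (3.3) shows that each nonzero solution in this space has exponent $\Re w_B+h(w_A)$ a.s. Applying this to a basis gives the almost sure limit. Uniform integrability identifies it with $\chi(A,B)$.

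(c) Consider the linear subspace
$$E=\Big\{v\in\mathbb R^n:\ \limsup_{t\to\infty}t^{-1}\log|\Phi(t)v|\le\Lambda^-\ \text{ a.s.}\Big\}.$$
For a linear system, $d_k\ge\min_ub_k$ everywhere. By (5.2) and (5.3), every unit vector $u$ thus satisfies $\liminf_t t^{-1}\log|\Phi(t)u|\ge\Lambda^-$ a.s. Under $\mu^-$, the limit exists and has mean $\Lambda^-$, so it equals $\Lambda^-$ a.s. Hence $E\ne\{0\}$.

If $v\in E$, the Markov property and right continuity show that $\Phi(t)v\in E$ for all $t$, almost surely. The jumps $A\Phi(t-)v\,\Delta Z_t$ then lie in $E$. Since jump times accumulate at zero, $Av\in E$. Thus $AE\subset E$, and the equation gives $\int_0^tB\Phi(s)v\,ds\in E$. Dividing by $t$ and letting $t\to0$ yields $Bv\in E$. Therefore $E=\mathbb R^n$. Uniform integrability now gives $\chi(A,B)\le\Lambda^-$, and the reverse inequality follows from (a). $\square$

**Corollary 5.1.** *In the S$\alpha$S case, let Assumptions 2.1 and 2.2 hold. Suppose that, for $*=0$ and $*=\infty$,*
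$$f(y)=B_*y+o(|y|),\qquad g(y)=A_*y+o(|y|)\qquad\text{as }|y|\to*.$$
*Put $\chi_*=\chi(A_*,B_*)$.*

*(a) MSS (2.1) is uniformly almost surely exponentially stable if and only if $\chi_0<0$ and $\chi_\infty<0$.*

*(b) Suppose also that both pairs $(A_*,B_*)$ satisfy the hypothesis of Lemma 5.3(c), and that $\chi_\infty\ne0$. Then the same two inequalities are necessary and sufficient for almost sure exponential stability. When they hold, $t^{-1}\log|y(t;y_0)|\to\chi_0$ a.s. for every $y_0\ne0$.*

*Proof.* The set $\mathcal T_*$ consists of the single linear system with matrices $A_*$ and $B_*$. Part (a) follows from Theorem 5.2 and Lemma 5.3(a). Part (b) then follows from Theorem 5.3 and Lemma 5.3(c). $\square$

The following stabilization result does not need Assumption 2.2.

**Corollary 5.2.** *In the S$\alpha$S case, let $A$ be a real $n\times n$ matrix. The following are equivalent.*

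*(i) For every globally Lipschitz $f$ with $f(0)=0$, the system $dy=f(y)dt+\sigma Ay(t-)dZ_t$ is almost surely exponentially stable for all sufficiently large $\sigma$.*

*(ii) Every eigenvalue $w$ of $A$ satisfies $|\Re w|>|w|\sin\frac\pi{2\alpha}$.*

*Proof.* The inequality in (ii) is equivalent to $h(w)<0$. By Lemma 5.3(b), condition (ii) therefore says that $\chi(A,0)<0$. The process $y(\sigma^{-\alpha}t)$ solves the equation with coefficients $(\sigma^{-\alpha}f,A\,\cdot)$, driven by a copy of $Z$.

If $\chi(A,0)\ge0$, take $f=0$. By Lemma 5.3(b), the solutions from $e_1,\dots,e_n$ cannot all have negative exponents, whatever the value of $\sigma>0$. So (i) fails.

If $\chi(A,0)<0$, choose $k$ and $\delta>0$ such that $b_k((0,A\,\cdot),u)\le-2\delta$ for all unit $u$. As $\sigma\to\infty$, the systems $S_r(\sigma^{-\alpha}f,A\,\cdot)$ converge to $(0,A\,\cdot)$ in $\mathcal S$, uniformly in $r$. By Lemma 3.2, for large $\sigma$ the time-changed system has $d_k\le-\delta$ everywhere. Now (5.2) and (5.3) give (i). $\square$

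**Remark 5.2.** Theorem 5.2 characterizes the uniform form of almost sure exponential stability. By Lemma 5.1, this is the form implied by the moment estimate of [19]. Without uniformity, Theorems 5.2 and 5.3 leave a gap when $\Lambda_*^-<\Lambda_*^+$ or when $\Lambda_\infty^\pm=0$, and we do not claim a full characterization in those cases. Nor do we claim a closed formula for $\chi(A,B)$ when $A$ and $B$ do not commute.

## 6 Numerical examples

Both examples are in the S$\alpha$S case, with $n=2$ and $\alpha=1.5$. The numbers come from evaluating the formulas above.

**Example 6.1.** Let $f(y)=By$ and $g(y)=Ay$, where
$$A=\begin{pmatrix}7.7&c\\-c&7.7\end{pmatrix},\qquad B=\begin{pmatrix}0.5&0.1\\0.05&0.45\end{pmatrix},\qquad c\ge0.$$
The example in [19] is the case $c=0.1$. Here $\rho_1=59.29$, $L_g=59.29+c^2$, and $\lambda_0(y)=u^\top Bu+\kappa_0(\rho_1,L_g)$ with $u=y/|y|$. Since $0.395\le u^\top Bu\le0.555$, equation (3.3) confines all limit points of $t^{-1}\log|y(t)|$ to the following intervals, almost surely.

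| $c$ | $\kappa_0(\rho_1,L_g)$ | interval |
|---|---|---|
| $0.1$ | $\approx-13.128$ | $[-12.74,\,-12.57]$ |
| $4$ | $\approx-1.510$ | $[-1.12,\,-0.95]$ |
| $4.5$ | $\approx0.187$ | $[0.58,\,0.75]$ |

For $c=0.1$, the upper bound on the exponent obtained in [19] is about $-2.90$. For the same noise, (1.1) allows $L_f$ up to about $3.75$, whereas the exact threshold is about $13.13$. Condition (1.1) fails for every $c\ge0.17$. Since $\kappa_0$ is monotone in $L_g$, the system is in fact almost surely exponentially stable for all $c\le4$, and its nonzero solutions grow exponentially for all $c\ge4.5$.

**Example 6.2.** Let $v,w:[0,\infty)\to\mathbb R$ be Lipschitz functions that are constant for large arguments, and put
$$f(y)=v(|y|)\,y,\qquad g(y)=y+w(|y|)\,Jy.$$
Assumptions 2.1 and 2.2 hold. By Corollary 5.1(a) and Lemma 5.3(b), the system is uniformly almost surely exponentially stable if and only if
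$$v(*)+\kappa_0\big(1,\,1+w(*)^2\big)<0\qquad\text{for }*=0\text{ and }*=\infty.$$
If $w(0)=w(\infty)=0$, this condition reads $\max\{v(0),v(\infty)\}<\sqrt{\pi/8}\approx0.6267$. The functions $v$ and $w$ may be arbitrarily large at intermediate radii, so the criterion covers systems for which both (1.1) and (1.2) fail.

## References

[1] V. Andrieu, L. Praly, A. Astolfi, Homogeneous approximation, recursive observer design, and output feedback, *SIAM J. Control Optim.* 47 (2008), 1814–1850.

[2] D. Applebaum, M. Siakalli, Asymptotic stability of stochastic differential equations driven by Lévy noise, *J. Appl. Probab.* 46 (2009), 1116–1129.

[3] D. Applebaum, M. Siakalli, Stochastic stabilization of dynamical systems using Lévy noise, *Stoch. Dyn.* 10 (2010), 509–527.

[4] J. A. D. Appleby, X. Mao, A. Rodkina, Stabilization and destabilization of nonlinear differential equations by noise, *IEEE Trans. Automat. Control* 53 (2008), 683–691.

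[5] P. H. Baxendale, Invariant measures for nonlinear stochastic differential equations, in *Lyapunov Exponents*, Lecture Notes in Math. 1486, Springer, 1991, 123–140.

[6] M. Benaïm, Stochastic persistence, arXiv:1806.08450.

[7] Z. Chao, K. Wang, C. Zhu, Y. Zhu, Almost sure and moment exponential stability of regime-switching jump diffusions, *SIAM J. Control Optim.* 55 (2017), 3458–3488.

[8] B. Dyda, A. Kuznetsov, M. Kwaśnicki, Fractional Laplace operator and Meijer G-function, *Constr. Approx.* 45 (2017), 427–448.

[9] A. Eberle, Reflection couplings and contraction rates for diffusions, *Probab. Theory Related Fields* 166 (2016), 851–886.

[10] N. Fenichel, Persistence and smoothness of invariant manifolds for flows, *Indiana Univ. Math. J.* 21 (1971), 193–226.

[11] J. Földes, D. Stacy, Stochastic extinction, an average Lyapunov function approach, arXiv:2407.19606.

[12] H. Furstenberg, Y. Kifer, Random matrix products and measures on projective spaces, *Israel J. Math.* 46 (1983), 12–32.

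[13] M. Hairer, J. C. Mattingly, Yet another look at Harris' ergodic theorem for Markov chains, in *Seminar on Stochastic Analysis, Random Fields and Applications VI*, Birkhäuser, 2011, 109–117.

[14] H. Kesten, Sums of stationary sequences cannot grow slower than linearly, *Proc. Amer. Math. Soc.* 49 (1975), 205–211.

[15] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed., Springer, 2012.

[16] X. Mao, Stochastic stabilization and destabilization, *Systems Control Lett.* 23 (1994), 279–290.

[17] P. E. Protter, *Stochastic Integration and Differential Equations*, 2nd ed., Springer, 2005.

[18] X. Zhang, Almost sure exponential stabilization of linear stochastic systems driven by a general $\alpha$-stable process via discrete-time state feedback, arXiv:2611.04340.

[19] X. Zhang, H. Liu, G. Shen, Almost sure exponential stability of multi-dimensional stochastic systems driven by a symmetric $\alpha$-stable process, arXiv:2611.04308.
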